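# The number of factors in structured matrix factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider decompositions of an $n\times d$ matrix into rank-one terms, each charged the product of given norms of its two factors. When the number $r$ of terms is free, the least total cost is a norm, and $nd$ terms attain it. In this paper, we determine up to logarithms how much is lost when $r$ is prescribed. For $4(n+d)\le r\le nd$, the worst-case ratio is $(nd/r)^{1/2}$ for general norms, and $(nd/r)^{1/3}$ when one of the norms is required to be absolute. Nearly $nd$ factors are thus needed for any constant ratio. For square matrices this already happens with sparse sign vectors, whereas $O(n+d)$ factors suffice for fixed $\ell_p$-norms with $p$ finite. We also show that a ratio $1+\varepsilon$ may require about $(1-4\varepsilon)nd$ factors.

## 1 Introduction

A standard way to impose structure on a factorization $X=\sum_{l=1}^r a_lb_l^\top$ is to choose two norms $\gamma_{\mathcal U}$, $\gamma_{\mathcal V}$ and minimize $\sum_l\gamma_{\mathcal U}(a_l)\gamma_{\mathcal V}(b_l)$. We write $\Theta_r(X)$ for the optimal value. Letting $r$ grow gives the decomposition norm $\Theta(X)$, whose relaxations and algorithms were studied by Bach [2], following [3]. For two Euclidean norms, $\min\{n,d\}$ factors are optimal. For general norms, the bound used in [2], and in the analysis of non-convex methods by Haeffele and Vidal [9], is Carathéodory's $r\le nd$. With that many factors, the factorization is much larger than the matrix itself. We ask whether a moderate number of factors always comes close, that is, *how large can $\Theta_r(X)/\Theta(X)$ be?*

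The closest earlier work is that of Pełczyński and Tomczak-Jaegermann [13], who showed that Carathéodory's bound cannot be improved for *exactly* optimal decompositions. For related norms, giving up a constant factor changes the answer completely. The 2-summing norm of a rank-$n$ operator is determined within $\sqrt2$ by $n$ vectors [17], sums of symmetric terms $uu^\top$ have spectral approximations with $O(n)$ terms [4], and there are analogous results for $p$-summing norms [11, 14]. For non-symmetric terms, Ivanov, Naszódi and Polyanskii [10] showed that order $n^2$ terms may be needed when they must be *selected from a given sum*. Their example has only $n$ distinct right factors, so it merges into $n$ terms once new factors are allowed. We are not aware of earlier estimates of the worst-case growth of $\Theta_r/\Theta$.

In Section 3, we show how to shorten a decomposition by sampling it and then correcting the error exactly. In Section 4, we prove that this is optimal for general norms, up to the square root of a logarithm. The lower bound holds even if $X$ only has to be reproduced within one percent. In Section 5, we consider absolute norms, which include all the norms in the examples of [2]. A different construction then lowers the exponent from $1/2$ to $1/3$, and this exponent is again optimal. Table 1 collects the results.

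**Table 1.** Worst-case value of $\Theta_r/\Theta$ for $n=d$ and $8n\le r\le n^2$, up to constants, with $Q=n^2/r$.

| Norms | Lower bound | Upper bound |
|---|---|---|
| arbitrary | $\big(Q/\log(2r/n)\big)^{1/2}$ | $Q^{1/2}$ |
| one absolute | $\big(Q/\log^2 n\big)^{1/3}$ | $\big(Q\log (eQ)\big)^{1/3}$ |
| both absolute | $Q^{1/4}/\sqrt{\log n}$ | $\big(Q\log (eQ)\big)^{1/3}$ |
| $\ell_p$ and $\ell_q$, with $p,q<\infty$ fixed | $1$ | $1$ |

**Notation.** We write $[n]=\{1,\dots,n\}$, $e_i$ for the canonical basis vectors and $1_S$ for the indicator vector of $S$. Absolute values and inequalities are entrywise. For a matrix $A$, $\|A\|_1$ is the sum of the absolute values of its entries, $\|A\|_F$ its Frobenius norm, $\sigma_i(A)$ its $i$-th largest singular value, and $A(i,:)$, $A(:,j)$ its rows and columns. Logarithms are natural. The letters $c$, $C$ denote positive universal constants that may change from line to line.

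## 2 Review of decomposition norms

In this section, we fix the definitions and state the classical results that we use.

**Decomposition norms.** Let $\mathcal U\subset\mathbb R^n$ and $\mathcal V\subset\mathbb R^d$ be the unit balls of two norms $\gamma_{\mathcal U}$ and $\gamma_{\mathcal V}$. The *cost* of a sum $\sum_l a_lb_l^\top$ is $\sum_l\gamma_{\mathcal U}(a_l)\gamma_{\mathcal V}(b_l)$. We let $\Theta_r(X)$ be the infimum of the costs of sums of at most $r$ terms equal to $X$, and $\Theta=\inf_r\Theta_r$. Clearly,
$$\Theta_{r+s}(X+Y)\le\Theta_r(X)+\Theta_s(Y).$$
The unit ball of $\Theta$ is the convex hull of $\{uv^\top,\ u\in\mathcal U,\ v\in\mathcal V\}$. Thus, if $\Theta(X)=1$, then
$$X=\mathbb E\,[uv^\top]\quad\text{for a finitely supported random pair }(u,v)\in\mathcal U\times\mathcal V. \tag{1}$$

**Worst-case ratios.** We denote by $\rho(n,d,r)\ge1$ the supremum of $\Theta_r(X)/\Theta(X)$ over all pairs of norms and all $X\ne0$. A norm $\gamma$ is *absolute* if $\gamma(x)=\gamma(|x|)$, in which case $|x|\le|y|$ implies $\gamma(x)\le\gamma(y)$. We denote by $\rho_{\rm abs}(n,d,r)$ the same supremum with $\gamma_{\mathcal U}$ absolute. Throughout,
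$$Q=\min\{n,\ d,\ nd/r\}.$$

**Degenerate sets.** In lower bounds, $\mathcal U$ may span only a subspace $E$ containing the columns of $X$. Indeed, replace $\mathcal U$ by its convex hull with the unit ball of a norm on $E^\perp$. Projecting the left factors orthogonally onto $E$ increases neither the cost nor the Frobenius distance to $X$. The same holds for $\mathcal V$. If $E$ is a coordinate subspace, using the $\ell_1$-norm on $E^\perp$ preserves absoluteness.

**Type constants.** Let $T_{\mathcal U}$ be the smallest number such that
$$\mathbb E\,\gamma_{\mathcal U}\Big(\sum_m\epsilon_mx_m\Big)\le T_{\mathcal U}\Big(\sum_m\gamma_{\mathcal U}(x_m)^2\Big)^{1/2}$$
for all finite families $(x_m)$, where the $\epsilon_m$ are independent uniform signs. By John's theorem, $T_{\mathcal U}\le\sqrt n$.

**Two classical estimates.** Let $S$ be a sum of indicators, the $i$-th of which has conditional probability at most $p_i$ given the previous ones, and let $\mu=\sum_ip_i$. Then $\mathbb E e^S\le e^{2\mu}$, so that
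$$\mathbb P(S>2\mu+x)\le e^{-x}. \tag{2}$$
By the theorem of Kashin, Garnaev and Gluskin [12, 7], for any $d<N$ there is a matrix $H\in\mathbb R^{d\times N}$ of rank $d$ such that
$$Hx=0\ \Longrightarrow\ \|x\|_2\le C\sqrt{\frac{\log(eN/d)}{d}}\ \|x\|_1. \tag{3}$$

## 3 Obtaining decompositions with few factors

In this section, we replace the expectation in Eq. (1) by an empirical average. The error is a matrix with no useful structure, which still has to be written with few terms and at a small cost.

### 3.1 Correcting a random sample

We expand the error on $2d$ right factors, chosen before sampling. The following lemma is a form of the volume sampling bound of [1, 6]; we include the short proof.

**Lemma 1.** *Let $v$ be a finitely supported random vector in $\mathbb R^d$. There are $z_1,\dots,z_{2d}$ in its support and $y_1,\dots,y_{2d}\in\mathbb R^d$ such that $v=\sum_j(v^\top y_j)z_j$ almost surely, and*
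$$\sum_{j=1}^{2d}\big(\mathbb E(v^\top y_j)^2\big)^{1/2}\le\sqrt{2d}.$$

**Proof.** After restricting to the span of the support and changing coordinates, we may assume $\mathbb E\,vv^\top=I$. Let $z_1,\dots,z_{2d}$ be independent copies of $v$, and $S=\sum_jz_jz_j^\top$. We have $\mathbb E\det(z_1,\dots,z_d)^2=d!$. The Cauchy–Binet formula, applied to $S$ and to its principal submatrices of order $d-1$, then gives
$$\mathbb E\det S=\frac{(2d)!}{d!},\qquad \mathbb E\operatorname{tr}\operatorname{adj}S=d\,\frac{(2d)!}{(d+1)!}<\mathbb E\det S.$$
For some outcome we thus have $0\le\operatorname{tr}\operatorname{adj}S<\det S$, so that $S$ is invertible and $\operatorname{tr}S^{-1}<1$. Take $y_j=S^{-1}z_j$. Then $\sum_jz_jy_j^\top=I$ and $\sum_j\|y_j\|_2^2=\operatorname{tr}S^{-1}<1$, and we conclude by the Cauchy–Schwarz inequality. ∎

**Proposition 1.** *For all $X\in\mathbb R^{n\times d}$ and $N\ge1$,*
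$$\Theta_{2d}(X)\le\sqrt{2d}\ \Theta(X),\qquad \Theta_{N+2d}(X)\le\Big(1+2T_{\mathcal U}\sqrt{2d/N}\Big)\Theta(X).$$

**Proof.** Assume $\Theta(X)=1$, write $X$ as in Eq. (1), and apply Lemma 1 to $v$. We have $X=\sum_j(Xy_j)z_j^\top$, with $z_j\in\mathcal V$ and $\gamma_{\mathcal U}(Xy_j)\le\mathbb E|v^\top y_j|$. This gives the first bound.

Now let $(u_m,v_m)$, $m\in[N]$, be independent copies of $(u,v)$, and $R=X-\frac1N\sum_mu_mv_m^\top$. The empirical average has $N$ terms and cost at most one. We also have $R=\sum_j(Ry_j)z_j^\top$, and by symmetrization,
$$\mathbb E\,\gamma_{\mathcal U}(Ry_j)\le\frac2N\,\mathbb E\,\gamma_{\mathcal U}\Big(\sum_m\epsilon_m(v_m^\top y_j)u_m\Big)\le\frac{2T_{\mathcal U}}{\sqrt N}\big(\mathbb E(v^\top y_j)^2\big)^{1/2}.$$
Summing over $j$ shows that $\Theta_{2d}(R)\le2T_{\mathcal U}\sqrt{2d/N}$ for some sample. ∎

### 3.2 Examples

By Prop. 1, $O(T_{\mathcal U}^2d/\varepsilon^2)$ factors give a ratio $1+\varepsilon$ for $\varepsilon\le1$, whatever the norm $\gamma_{\mathcal V}$.

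- *Euclidean norm:* $T_{\mathcal U}=1$. After transposition, this covers the sparse coding norm of [2, 3]. This case also follows from [4] and the quadratic representation of $\Theta$ in [2].
- *$\ell_p$-norms, $2\le p<\infty$:* $T_{\mathcal U}\le\sqrt p$, by Khintchine's inequality.
- *$\ell_\infty$-norm:* $T_{\mathcal U}\le\sqrt{2\log(2n)}$.

When both exponents are below two, both type constants grow polynomially. A linear number of factors still suffices if the error is corrected row by row.

**Proposition 2.** *Let $\gamma_{\mathcal U}=\|\cdot\|_p$ and $\gamma_{\mathcal V}=\|\cdot\|_q$, with $1\le p\le q\le2$. Then*
$$\Theta_{N+n}(X)\le\big(1+2(n/N)^{1-1/q}\big)\Theta(X).$$

**Proof.** With $R$ as above, $\Theta_n(R)\le\sum_i\|R(i,:)\|_q$. Since $q\le2$, we have $\mathbb E\|\sum_m\epsilon_mx_m\|_q^q\le\sum_m\|x_m\|_q^q$. Symmetrization thus gives
$$\mathbb E\|R(i,:)\|_q\le2N^{1/q-1}\big(\mathbb E|e_i^\top u|^q\big)^{1/q}.$$
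We sum over $i$, using Hölder's inequality and $\|u\|_q\le\|u\|_p\le1$. ∎

For $p=1$, the decomposition into rows is already optimal [2]. Hence $O(n+d)$ factors give a ratio $1+\varepsilon$ for all fixed $\varepsilon>0$ and $p,q\in[1,\infty)$.

## 4 General norms

In this section, we assume $d\le n$, which is no loss of generality.

### 4.1 Upper bound

**Proposition 3.** *For $r\ge2d$, we have $\rho(n,d,r)\le1+4\sqrt Q$.*

**Proof.** If $r\le\max\{n,4d\}$, then $Q\ge d/4$ and we use the first bound of Prop. 1. Otherwise $Q=nd/r$, and we use the second one with $N=r-2d\ge r/2$ and $T_{\mathcal U}\le\sqrt n$. ∎

### 4.2 Lower bound

We use random polytopes, as in the work of Gluskin [8] and Szarek [16], together with Maurey's empirical method [15]. The matrix $X$ is the image of a large identity matrix under a random map. A cheap decomposition with few terms would give a matrix of small rank and small $\ell_1$-norm with the same image, and there are too few such matrices.

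**Proposition 4.** *Let $r\ge d$ and $\Lambda=\log(2r/d)$. Then*
$$\rho(n,d,r)\ge c\sqrt{Q/\Lambda}.$$
*Moreover, if $Q\ge C\Lambda$, there are two norms and a matrix $X\neq0$ such that every sum $Z$ of $r$ terms with cost at most $c\sqrt{Q/\Lambda}\ \Theta(X)$ satisfies $\|X-Z\|_F>\frac1{100}\|X\|_F$.*

**Proof.** Since $\rho\ge1$, it is enough to prove the second statement. Replacing $n$ by $\min\{n,r\}$ does not change $Q$. By the remark on degenerate sets, we may thus assume $d\le n\le r$, so that $Q=nd/r$. For a small constant $c_1$, set
$$N=5r,\qquad s=\lfloor c_1nd/\Lambda\rfloor,\qquad L=\sqrt{rs}/100.$$
If $C$ is large enough, then $c_1nd/(2\Lambda)\le s\le r^2$.

Let $\mathcal N$ be the set of averages of $s$ matrices from $\{0\}\cup\{\pm Le_ie_j^\top,\ i,j\in[N]\}$, with repetitions allowed. We have $r^2/s\le\Lambda e^{2\Lambda}/c_1$ and $\Lambda\ge\log2$. Hence, for $c_1$ small enough,
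$$\log|\mathcal N|\le\log\binom{2N^2+s}{s}\le s\log\frac{51er^2}{s}\le\frac{c_1nd}{\Lambda}\Big(3\Lambda+\log\frac{51e}{c_1}\Big)\le\frac{nd}2.$$

Let $G\in\mathbb R^{n\times N}$ and $H\in\mathbb R^{d\times N}$ be independent standard Gaussian matrices. With positive probability, they have full rank and satisfy the following properties.

(a) $\|G(I-A')H^\top\|_F>\sqrt{rnd}/10$ for all $A'\in\mathcal N$ such that $\sigma_{3r}(I-A')\ge1/2$.

(b) The columns of $G$ and $H$ have Euclidean norms at most $2\sqrt n$ and $2\sqrt d$ respectively.

(c) $0<\|GH^\top\|_F\le5\sqrt{rnd}$.

Indeed, (a) fails with probability at most $e^{-nd/2}$, by Lemma 2 in Appendix A. Property (b) fails with probability at most $2Ne^{-d/2}=5de^{\Lambda-d/2}$. Both are small because $d\ge Q\ge C\Lambda$. Property (c) fails with probability at most $1/5$, by Markov's inequality.

Let $\mathcal U$ and $\mathcal V$ be the images of the unit $\ell_1$-ball of $\mathbb R^N$ by $G$ and $H$, and let $X=GH^\top$. Then $\Theta(X)\le N$, and $L/N=\sqrt{s/r}/500\ge c\sqrt{Q/\Lambda}$. It is thus enough to consider a sum $Z=\sum_{l=1}^ra_lb_l^\top$ with cost at most $L$. Write $a_l=Gp_l$ and $b_l=Hq_l$, with $\|p_l\|_1=\gamma_{\mathcal U}(a_l)$ and $\|q_l\|_1=\gamma_{\mathcal V}(b_l)$. Then $Z=GAH^\top$, where $A=\sum_lp_lq_l^\top$ has rank at most $r$ and $\|A\|_1\le L$.

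The matrix $A$ is the mean of a random element of $\{0\}\cup\{\pm Le_ie_j^\top\}$. By (b), the average $A'$ of $s$ independent copies satisfies
$$\mathbb E\Big[\|A-A'\|_F^2+\frac1{nd}\|G(A-A')H^\top\|_F^2\Big]\le\frac{17L^2}s\le\frac r{400}.$$
Hence there is $A'\in\mathcal N$ with $\|A-A'\|_F\le\sqrt r/20$ and $\|G(A-A')H^\top\|_F\le\sqrt{rnd}/20$. Now $I-A$ is the identity on $\ker A$, which has dimension at least $4r$. By Weyl's inequality,
$$\sigma_{3r}(I-A')\ge\sigma_{4r}(I-A)-\sigma_{r+1}(A-A')\ge1-\tfrac1{20}.$$
Properties (a) and (c) then give
$$\|X-Z\|_F=\|G(I-A)H^\top\|_F>\frac{\sqrt{rnd}}{10}-\frac{\sqrt{rnd}}{20}\ge\frac{\|X\|_F}{100}. \qquad\blacksquare$$

For square matrices, Props. 3 and 4 show that $\rho(n,n,Kn)$ is exactly of order $\sqrt n$ for every fixed integer $K\ge2$. For $2\le\kappa\le\sqrt n$, the number of factors needed to guarantee a ratio $\kappa$ lies between
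$$\frac{c\,n^2}{\kappa^2\log n}\qquad\text{and}\qquad\frac{C\,n^2}{\kappa^2}.$$

**Conditional gradient algorithms.** The linearly convergent method of [2] reaches accuracy $\varepsilon$ with $O(\log\frac1\varepsilon)$ factors while keeping the cost under control, with a constant that depends on the norms. Prop. 4 shows that this constant must be large for some norms, whatever the algorithm. For fixed $\kappa$ and large $n=d$, a relative accuracy of one percent at cost $\kappa\Theta(X)$ may already require $cn^2/(\kappa^2\log n)$ factors.

### 4.3 Ratios close to one

Prop. 4 is void when $r$ is within a logarithm of $nd$. In that range, we use a different construction, in which nearly orthogonal tags make mismatched pairs of factors inefficient.

**Proposition 5.** *Let $h=\lceil16\log(nd)\rceil$, assume $d>h\ge 1$, and let $N=(n-h)(d-h)$. Then*
$$\rho(n,d,r)\ge1+\frac14\Big(1-\frac rN\Big).$$

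**Proof.** For $m=(i,j)\in[n-h]\times[d-h]$, choose unit vectors $w_m\in\mathbb R^h$ such that $|w_m^\top w_{m'}|\le1/2$ for $m\ne m'$. Normalized random sign vectors have this property with positive probability, since each pair fails with probability at most $2e^{-h/8}$. Let $u_m=(e_i,w_m)$ and $v_m=(e_j,w_m)$. Let $\mathcal U$, $\mathcal V$ be the convex hulls of the $\pm u_m$ and the $\pm v_m$, and $X=\sum_mu_mv_m^\top$, so that $\Theta(X)\le N$.

Suppose that $X=\sum_{l=1}^r\lambda_la_lb_l^\top$, with $\lambda_l\ge0$, $a_l=\sum_mp_{lm}u_m$, $b_l=\sum_mq_{lm}v_m$ and $\|p_l\|_1,\|q_l\|_1\le1$. Let $i_l$ be the first index of a maximizer $m$ of $|p_{lm}|$, and $j_l$ the second index of a maximizer of $|q_{lm}|$. Let $W$ be the $(n-h)\times(d-h)$ matrix with zeros at the positions $(i_l,j_l)$ and ones elsewhere. Let $Y$ be block-diagonal, with blocks $W/4$ and $I_h$.

Fix $l$ and put $s=\sum_m|p_{lm}q_{lm}|\le\min\{\|p_l\|_\infty,\|q_l\|_\infty\}$. The first block contributes at most $\frac14(1-\|p_l\|_\infty\|q_l\|_\infty)$ to $a_l^\top Yb_l$, and the second at most $\frac12(1+s)$. Thus
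$$a_l^\top Yb_l\le\frac{1-s^2}4+\frac{1+s}2=1-\frac{(1-s)^2}4\le1.$$
It follows that $\sum_l\lambda_l\ge\operatorname{tr}Y^\top X\ge N+(N-r)/4$. ∎

For $n=d$, a ratio $1+\varepsilon$ may therefore require $(1-4\varepsilon-o(1))n^2$ factors. Even the leading constant of Carathéodory's bound is stable under approximation.

**Non-symmetric sets.** The framework of [2] also allows gauge functions that are not norms. For these there is no trade-off at all. In the construction above, take $h=3$ and $w_m=(1,\cos\theta_m,\sin\theta_m)$ with distinct $\theta_m\in[0,2\pi)$. Let $\mathcal U$, $\mathcal V$ be the convex hulls of $0$ and the $u_m$, and of $0$ and the $v_m$. A decomposition of finite cost then has $p_l,q_l\ge0$. Pairing the last block of $X$ with $\operatorname{Diag}(1,-1,-1)$ gives
$$\sum_l\lambda_l\sum_{m,m'}p_{lm}q_{lm'}\big(1-\cos(\theta_m-\theta_{m'})\big)=0.$$
Each non-zero term is thus a multiple of a single $u_mv_m^\top$. Since the first block of $X$ has no zero entry, $\Theta_r(X)=+\infty$ for all $r<(n-3)(d-3)$, although $\Theta(X)$ is finite.

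## 5 Absolute norms

In this section, $\gamma_{\mathcal U}$ is absolute, and we no longer assume $d\le n$. In Sections 5.1 and 5.2, we take $4(n+d)\le r\le nd$, so that $Q=nd/r\ge1$.

### 5.1 Upper bound

An absolute norm may have $T_{\mathcal U}=\sqrt n$, so Prop. 1 alone gives no improvement. However, rows that are rarely used are cheap to treat one by one, and the norm has a smaller type constant on the remaining coordinates.

**Proposition 6.** *We have $\rho_{\rm abs}(n,d,r)\le C\big(Q\log(eQ)\big)^{1/3}$.*

**Proof.** Rescale the coordinates so that $\gamma_{\mathcal U}(e_i)=1$. Then $\|x\|_\infty\le\gamma_{\mathcal U}(x)\le\|x\|_1$. Write $X$ as in Eq. (1), and let $a=\mathbb E|u|\in\mathcal U$. For a real $k\ge1$, let $K=\{i,\ a_i\ge k/n\}$.

Since $\gamma_{\mathcal V}(X(i,:)^\top)\le a_i$, the rows outside $K$ form a sum of at most $n$ terms with cost at most $k$. The remaining rows form a matrix as in Eq. (1), for the restriction of $\gamma_{\mathcal U}$ to $\mathbb R^K$. By monotonicity, $\gamma_{\mathcal U}(1_K)\le n/k$.

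We now bound the type constant $T$ of this restriction. Let $x_m\in\mathbb R^K$ satisfy $\sum_m\gamma_{\mathcal U}(x_m)^2=1$, and let $w_i=\sum_mx_{mi}^2$. Since $w\le\sum_m\gamma_{\mathcal U}(x_m)|x_m|$, we have $\gamma_{\mathcal U}(w)\le1$. Write $(\sum_m\epsilon_mx_{mi})^2=w_ig_i$, with $g_i=0$ if $w_i=0$. Hoeffding's inequality gives $\mathbb P(g_i>s)\le2e^{-s/2}$. With $s=2\log k$,
$$\mathbb E\,\gamma_{\mathcal U}(g)\le s\,\gamma_{\mathcal U}(1_K)+\sum_{i\in K}\mathbb E(g_i-s)_+\le\frac nk(2\log k+4).$$
Moreover, $|\sum_m\epsilon_mx_m|\le\frac12(\eta w+g/\eta)$ for every $\eta>0$. Taking norms and expectations, and optimizing over $\eta$, we get $T^2\le\frac nk(2\log k+4)$.

We apply Prop. 1 with $N=r-n-2d\ge r/2$, and obtain
$$\Theta_r(X)\le k+1+4\sqrt{\frac{Q(2\log k+4)}{k}}.$$
The choice $k=(Q\log(eQ))^{1/3}$ gives the result. ∎

### 5.2 Lower bound

The unit ball of an absolute norm contains all sign changes of its elements, so we replace the Gaussian left factors of Section 4.2 by sparse ones. Their supports are given by $k$ hash functions $h_t:[N]\to[M]$. For $x\in\mathbb R_+^N$, we measure the part of $x$ that collisions may cancel by
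$$c^t(x)_m=\min\Big\{x_m,\ \sum_{m'\ne m,\ h_t(m')=h_t(m)}x_{m'}\Big\}. \tag{4}$$
Lemma 3 in Appendix B shows that this part can be made small on average over $t$, for all $x$ simultaneously.

**Proposition 7.** *We have $\rho_{\rm abs}(n,d,r)\ge c\big(Q/\log^2r\big)^{1/3}$.*

**Proof.** Let $N=2r$ and $\ell=\log N>2$. Since $\rho_{\rm abs}\ge1$, we may assume $Q\ge\ell^2$. Set $k=\lceil(Q\ell)^{1/3}\rceil$ and $M=\lfloor n/k\rfloor$. Then
$$\ell\le k\le Q\le n,\qquad k^3\le8Q\ell,\qquad kM\le N,\qquad M\ge\frac n{2k}\ge\frac{k^2}{16\ell}.$$
Take $h_1,\dots,h_k$ from Lemma 3 and $H$ from Eq. (3).

We index $kM\le n$ coordinates by $[k]\times[M]$, and let $S_m=\{(t,h_t(m)),\ t\in[k]\}$ for $m\in[N]$. Let $\mathcal U$ be the convex hull of the cubes $\{x,\ |x|\le1_{S_m}\}$, which defines an absolute norm on the coordinate subspace that it spans. Let $\mathcal V$ be the image of the unit $\ell_1$-ball by $H$. Finally, let $X=\sum_m1_{S_m}H(:,m)^\top$, so that $\Theta(X)\le N$.

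*Lifting a decomposition.* Suppose that $X=\sum_{l=1}^ra_lb_l^\top$ has cost $L$. Write $b_l=Hq_l$ with $\|q_l\|_1=\gamma_{\mathcal V}(b_l)$. Write $a_l=\sum_mx_{lm}$, with $x_{lm}$ supported on $S_m$ and $\sum_m\|x_{lm}\|_\infty=\gamma_{\mathcal U}(a_l)$. Let $p_l^t\in\mathbb R^N$ have as $m$-th entry the coordinate $(t,h_t(m))$ of $x_{lm}$. Define the $N\times N$ matrices
$$A^t=\sum_lp_l^tq_l^\top,\qquad B^t=I-A^t,\qquad W_{mj}=I_{mj}+\sum_l\|x_{lm}\|_\infty|q_{lj}|.$$
Then $\operatorname{rank}A^t\le r$ and $|B^t|\le W$ for every $t$, while $\|W\|_1=N+L$.

Let $P_t\in\{0,1\}^{M\times N}$ have $m$-th column $e_{h_t(m)}$, and let $Z^t=P_tB^t$. On the rows $\{t\}\times[M]$, the decomposition reads $P_tH^\top=P_tA^tH^\top$. Every row of $Z^t$ is therefore in the kernel of $H$, and Eq. (3) gives
$$\sum_{i=1}^M\|Z^t(i,:)\|_2\le C\sqrt{\ell/d}\ \|Z^t\|_1\le C\sqrt{\ell/d}\ \|W\|_1. \tag{5}$$

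*Undoing the hashing.* Let $E^t$ be the matrix with columns $c^t(W(:,j))$, and let $D^t=(|B^t|-E^t)_+$. If $D^t_{mj}>0$, then $E^t_{mj}<W_{mj}$, so the minimum in Eq. (4) is the sum over the other indices of the fiber of $h_t$ containing $m$. In a given column $j$, this can happen for at most one index $m$ per fiber. For that index, the triangle inequality gives $D^t_{mj}\le|Z^t_{h_t(m),j}|$. Hence
$$\sum_{m,\ h_t(m)=i}\|D^t(m,:)\|_2^2\le\|Z^t(i,:)\|_2^2.$$
Fibers have at most $6N/M\le24rk/n$ elements. By the Cauchy–Schwarz inequality and Eq. (5),
$$\sum_m\|D^t(m,:)\|_2\le C\sqrt{\frac{k\ell}Q}\ \|W\|_1\le C\,\frac\ell k\,\|W\|_1. \tag{6}$$

*Using the rank.* Let $\Pi^t$ be the orthogonal projection onto $\ker A^t$. Its rows and columns have Euclidean norms at most one, and $|B^t|\le D^t+E^t$. Thus
$$r\le\operatorname{tr}\Pi^t=\operatorname{tr}B^t\Pi^t\le\sum_m\|D^t(m,:)\|_2+\sum_j\|E^t(:,j)\|_2.$$
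We average over $t$. Since $W$ does not depend on $t$, Lemma 3 applies to each of its columns. Together with Eq. (6), it gives $r\le C\frac\ell k(N+L)$, that is, $L\ge(ck/\ell-1)N$.

If $ck/\ell\ge2$, then $X\ne0$ and $\Theta_r(X)/\Theta(X)\ge ck/(2\ell)$. Otherwise, the same bound follows from $\rho_{\rm abs}\ge1$. We conclude with $k/\ell\ge(Q/\ell^2)^{1/3}$. ∎

### 5.3 Special case: sparse factors on both sides

In Prop. 7, the second norm is not absolute. We now show that a nearly quadratic number of factors is also needed for a familiar pair of absolute norms, whose unit balls are the convex hull of the $k$-sparse sign vectors.

**Proposition 8.** *Let $n=d$ be large enough, $n\le r\le n^2$ and $k=\lceil Q^{1/4}\sqrt{\log n}\,\rceil$. Let $\gamma_{\mathcal U}(x)=\gamma_{\mathcal V}(x)=\max\{\|x\|_\infty,\|x\|_1/k\}$. There is a sum $X$ of $k\times k$ blocks of ones such that*
$$\Theta_r(X)\ge c\,\frac{Q^{1/4}}{\sqrt{\log n}}\ \Theta(X).$$

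**Proof.** For large $n$, we have $k\le n^{1/3}$. Let $N=\lceil n\sqrt r/k\rceil\le n^2$, and let $A_m,B_m$, $m\in[N]$, be independent uniform $k$-subsets of $[n]$. Let $X=\sum_m1_{A_m}1_{B_m}^\top$, so that $\Theta(X)\le N$.

For a $k$-subset $S$, let $\xi_m(S)$ equal $|S\cap A_m|$ if this number is at least $12$, and zero otherwise. Define $\eta_m(S)$ in the same way from $B_m$. We have $\mathbb P(|S\cap A_m|\ge j)\le(k^2/n)^j\le n^{-j/3}$, so $\mathbb E\,n^{\xi_m(S)/6}\le1+2n^{-2}$. By Markov's inequality, $\sum_m\xi_m(S)>12k$ has probability at most $e^2n^{-2k}$. Using Eq. (2) and a union bound, we may therefore fix the sets so that, for all $k$-subsets $S$ and $S'$:

(a) $\sum_m\xi_m(S)\le12k$ and $\sum_m\eta_m(S')\le12k$;

(b) at most $2Nk^4/n^2+3k\log n$ indices $m$ have both $S\cap A_m$ and $S'\cap B_m$ non-empty.

For the indices in (b), we have $|S\cap A_m|\,|S'\cap B_m|\le(\xi_m(S)+11)(\eta_m(S')+11)$. For any $D\subset[N]$, the matrix $Y=k^{-2}\sum_{m\in D}1_{A_m}1_{B_m}^\top$ thus satisfies
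$$1_S^\top Y1_{S'}\le\frac1{k^2}\sum_{m\in D}\xi_m(S)\eta_m(S')+\tau,\qquad\tau=C\Big(\frac{Nk^2}{n^2}+\frac{\log n}k\Big). \tag{7}$$

Suppose that $X=\sum_{l=1}^r\lambda_la_lb_l^\top$, with $\lambda_l\ge0$ and $a_l,b_l\in\mathcal U$. There are independent random $k$-subsets $S_l$, $S_l'$ such that $|a_l|\le\mathbb E1_{S_l}$ and $|b_l|\le\mathbb E1_{S'_l}$. Put $p_{lm}=\mathbb E\,\xi_m(S_l)/k$ and $q_{lm}=\mathbb E\,\eta_m(S_l')/k$. By (a), $\|p_l\|_1,\|q_l\|_1\le12$.

Let $D$ be the set of $m$ such that $p_{lm}\le24r/N$ for all $l$. Each $l$ excludes at most $N/(2r)$ indices, so $|D|\ge N/2$. Since $Y\ge0$, Eq. (7) gives
$$a_l^\top Yb_l\le\sum_{m\in D}p_{lm}q_{lm}+\tau\le\frac{288r}N+\tau\le C\Big(\frac k{\sqrt Q}+\frac{\log n}k\Big)\le C\,\frac{\sqrt{\log n}}{Q^{1/4}}.$$
On the other hand, $\operatorname{tr}Y^\top X\ge|D|\ge N/2$, which gives the required bound on $\sum_l\lambda_l$. ∎

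A constant ratio thus requires at least of order $n^2/\log^2n$ factors for this family of norms. The same bound holds for the binary factors $\{u\in\{0,1\}^n,\ \|u\|_1\le k\}$ suggested in [2], used on both sides. Indeed, we still have $\Theta(X)\le N$, and $\Theta_r(X)$ can only increase.

## 6 Conclusion

We have measured what is lost by fixing the number of factors in a structured factorization. Up to logarithms, the worst-case ratio is $(nd/r)^{1/2}$ for general norms and $(nd/r)^{1/3}$ when one norm is absolute. A decomposition norm is thus a faithful surrogate for factorizations of linear size with $\ell_p$-norms, or when one of the norms is Euclidean. It can be far from faithful when both factors are sparse.

Several questions remain open. We do not know whether the logarithm in Prop. 4 is necessary, that is, whether $o(n^2)$ factors always achieve some constant ratio; by Prop. 5, that ratio would be at least $5/4$. When both norms are absolute, our bounds only place the exponent between $1/4$ and $1/3$. Finally, our upper bounds do not cover $r<2\min\{n,d\}$, where Lemma 1 no longer applies.

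## Appendix A. Small values of a product of Gaussian matrices

**Lemma 2.** *Let $n,d\le r$, and let $B\in\mathbb R^{N\times N}$ satisfy $\sigma_{3r}(B)\ge1/2$. If $G\in\mathbb R^{n\times N}$ and $H\in\mathbb R^{d\times N}$ are independent standard Gaussian matrices, then*
$$\mathbb P\big(\|GBH^\top\|_F\le\sqrt{rnd}/10\big)\le e^{-nd}.$$

**Proof.** We have $BB^\top\succcurlyeq\Pi/4$ for an orthogonal projection $\Pi$ of rank $3r$. Given $G$, the $d$ columns of $GBH^\top$ are independent Gaussian vectors with covariance $GBB^\top G^\top$. Thus, for $t>0$,
$$\mathbb E\,e^{-t\|GBH^\top\|_F^2/2}=\mathbb E\det(I+tGBB^\top G^\top)^{-d/2}\le(t/4)^{-nd/2}\ \mathbb E\det(G\Pi G^\top)^{-d/2}.$$
The last determinant is distributed as a product of independent $\chi^2_m$ variables, for $m=3r-n+1,\dots,3r$. Let $d'$ be the even element of $\{d,d+1\}$. Since $m-d'\ge r$,
$$\mathbb E(\chi_m^2)^{-d'/2}=\frac1{(m-2)(m-4)\cdots(m-d')}\le r^{-d'/2}.$$
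By Jensen's inequality, $\mathbb E(\chi^2_m)^{-d/2}\le r^{-d/2}$. For $t=100/r$, the Laplace transform above is therefore at most $5^{-nd}$. Markov's inequality bounds the probability by $e^{nd/2}5^{-nd}\le e^{-nd}$. ∎

## Appendix B. Collisions of random hash functions

The bound in Eq. (8) below adapts the collision count for expanders of Berinde, Gilbert, Indyk, Karloff and Strauss [5]. We use it at all scales at once, in order to control an $\ell_2$-norm.

**Lemma 3.** *Let $N\ge16$ and $\ell=\log N$. Let $k,M$ be integers with $k\ge\ell$, $kM\le N$ and $M\ge k^2/(16\ell)$. There are maps $h_1,\dots,h_k:[N]\to[M]$, with all fibers of size at most $6N/M$, such that the vectors defined in Eq. (4) satisfy*
$$\forall x\in\mathbb R_+^N,\qquad\frac1k\sum_{t=1}^k\|c^t(x)\|_2\le81\,\frac\ell k\,\|x\|_1.$$

**Proof.** Choose all values $h_t(m)$ independently and uniformly. By Eq. (2), except with probability $N^{-3}$, all fibers have size at most $2N/M+4\ell\le6N/M$.

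Fix $s\in[N]$ and a sequence $m_1,\dots,m_p$ of distinct indices. Call $(t,j)$ a *hit* if $h_t(m_j)=h_t(m_i)$ for some $i\le\min\{s,j-1\}$. When the values are revealed in order, each of the $kp$ pairs is a hit with conditional probability at most $s/M$. By Eq. (2), the number of hits exceeds $p(2ks/M+4\ell)$ with probability at most $N^{-4p}$. Since $\sum_{p\ge1}N^{1+p-4p}\le2N^{-2}$, we may fix maps for which the bound on the fibers holds, and the bound on the hits holds for all $s$ and all sequences.

Let $x\ge0$ with $\|x\|_1=1$, and relabel the indices so that $x_1\ge\dots\ge x_N$. Fix $s$, and let $n_j$ be the number of hits $(t,j)$ for the sequence $1,\dots,N$. The bound on the hits holds for every initial segment, so summation by parts gives $\sum_jn_jx_j\le2ks/M+4\ell$.

In a fiber of $h_t$ that meets $[s]$, all elements but the first are hits. By Eq. (4), the sum of $c^t(x)_m$ over this fiber is at most twice the total mass of these hits. With $\bar c_m=\frac1k\sum_tc^t(x)_m$, we obtain
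$$F(s):=\sum_{m\le s}\bar c_m\le\frac{4s}M+\frac{8\ell}k. \tag{8}$$

The average over $t$ of the $\ell_2$-norm of the first $k$ entries of $c^t(x)$ is at most $F(k)\le72\ell/k$. For the other entries, we use $c^t(x)_m\le x_m\le1/m$ and sum by parts:
$$\frac1k\sum_t\sum_{m>k}c^t(x)_m^2\le\sum_{m>k}\frac{\bar c_m}m\le\sum_{s=k+1}^{N-1}\frac{F(s)}{s(s+1)}+\frac{F(N)}N\le\frac{4\ell}M+\frac{8\ell}{k^2}\le\frac{81\ell^2}{k^2}.$$
Their average $\ell_2$-norm is thus at most $9\ell/k$. Adding the two bounds gives the result. ∎

## References

[1] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, 34(4), 2013.

[2] F. Bach. Convex relaxations of structured matrix factorizations. arXiv:1309.3117, 2013.

[3] F. Bach, J. Mairal, and J. Ponce. Convex sparse matrix factorizations. Technical Report 00345747, HAL, 2008.

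[4] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Review*, 56(2):315–334, 2014.

[5] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Proceedings of the Allerton Conference*, 2008.

[6] M. Dereziński and M. K. Warmuth. Unbiased estimates for linear regression via volume sampling. In *Advances in Neural Information Processing Systems*, 2017.

[7] A. Yu. Garnaev and E. D. Gluskin. The widths of a Euclidean ball. *Doklady Akademii Nauk SSSR*, 277, 1984.

[8] E. D. Gluskin. Diameter of the Minkowski compactum is approximately equal to $n$. *Functional Analysis and Its Applications*, 15, 1981.

[9] B. D. Haeffele and R. Vidal. Structured low-rank matrix factorization: global optimality, algorithms, and applications. arXiv:1708.07850, 2017.

[10] G. Ivanov, M. Naszódi, and A. Polyanskii. Approximation of the average of some random matrices. arXiv:1909.08316, 2019.

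[11] W. B. Johnson and G. Schechtman. Computing $p$-summing norms with few vectors. *Israel Journal of Mathematics*, 87, 1994.

[12] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41, 1977.

[13] A. Pełczyński and N. Tomczak-Jaegermann. On the length of faithful nuclear representations of finite rank operators. *Mathematika*, 35, 1988.

[14] D. M. Pellegrino and E. V. Teixeira. Sharp discretization of $L_p$ norms. arXiv:2611.40087, 2026.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[16] S. J. Szarek. The finite dimensional basis problem with an appendix on nets of Grassmann manifolds. *Acta Mathematica*, 151, 1983.

[17] N. Tomczak-Jaegermann. Computing 2-summing norm with few vectors. *Arkiv för Matematik*, 17, 1979.
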